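# Federated Forecasting on Graphs Against Cyberattacks: The Optimal Error for Every Attractive Gaussian Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A station can improve its forecast with reports from spatially correlated stations, but some reports may be false and all may be confidential. We determine the best achievable error for every Gaussian field with nonnegative partial correlations, on any weighted graph and in any dimension. The answer is an erasure principle. At accuracy $t$, give a station at effective resistance $\rho^2$ from the target the price $\min(1,t/\rho)$. Then $f$ lying stations do as much harm as erasing a set of total price $2f$, up to a constant factor in the error and an arbitrarily small relative change in $f$. The same quantity determines the optimal error under differential privacy. The optimal rule assigns credits by a linear program, and a polynomial-time version works in high dimension. The matching attack reflects a percolation cluster of the field, and can be carried out without changing the distribution of the reports.

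## I. Introduction

### A. Spatial Forecasting Challenges

Li, Xie, Li, Wang and Dong [1] forecast electric vehicle charging demand by passing representations and models over a graph of stations. Such a system faces three difficulties.

*(i) Correlation.* Reports differ in relevance, and nearby reports partly repeat one another.

*(ii) Cyberattacks.* The most informative stations are also the most valuable to compromise.

*(iii) Privacy.* A forecast that relies heavily on one neighbor reveals that neighbor's data.

### B. Research Gap

The authors of [1] pose these requirements as a trilemma. They propose a credit-based rule and test it against three attacks. This leaves open what the best rule can achieve.

**The first conflict: Correlation vs. Robustness.** Accuracy favors a few close stations, while robustness favors many. *What is the optimal compromise on a given graph?*

**The second conflict: Heterogeneity vs. Detection.** The defense in [1] presumes that attacks lack the spatial coherence of benign variation. *How much damage can an undetectable attack do?*

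**The third conflict: Privacy vs. Correlation.** *How much of the benefit of the graph survives when each report must also be hidden?*

### C. Contributions

1. **A characterization on every graph.** One explicit function gives the optimal robust error (Theorem 1) and the optimal robust and private error (Theorem 2). No constant depends on the graph, the noise levels or the dimension.
2. **An undetectable attack.** Damage given by the same function, at half the budget, can be inflicted without changing the law of the reports. Valid prediction intervals must therefore be wide even when nobody attacks (Theorem 3).
3. **An efficient rule.** In any dimension, a polynomial-time rule loses only a factor $O(\sqrt{\log N})$ in error and a constant factor in $f$, where $N$ is the number of stations (Theorem 4).

Section II reviews earlier work, Section III sets up the problem, and Section IV gives the method and theorems. Sections V–VII contain examples, limitations and conclusions. The proofs are in the appendices.

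## II. Related Work

### A. Robust and Private Estimation

For independent, identically distributed Gaussian reports, the optimal robust rate is known [2]. Spectral filters approach it efficiently [3], [4], and robust estimators can be converted into private ones [5], [6]. Analyses of personalized learning with adversarial clients [7], [8] allow bounded heterogeneity, but do not give the optimal error on a prescribed spatial graph.

### B. Estimation From Correlated Reports

Without attacks, effective resistance governs estimation on graphs [9], [10]. Without noise, minimum cuts govern false data injection [11]. The closest work with both noise and attacks is [12], on Gaussian classification when some coordinates are replaced. Its bounds match asymptotically for diagonal covariance. Other results treat Kalman filtering with randomly located corruptions [13] and broadcasting on trees [14]. We know of no earlier matching bounds for arbitrary graphs.

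### C. Techniques

Our coupling is the cluster reflection of Edwards–Sokal and Wolff [15], [16], whose connection with the Gaussian free field was developed by Lupu [17]. Our credits form a constrained equilibrium measure [18]. We also use Huber's score, the filter of [3], [4], the exponential mechanism in the manner of [5], [6], and a coupling lower bound for privacy as in [19]. The new point is that the cluster and the equilibrium measure give matching bounds.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ f,\ d$ | number of stations, number of attackers, dimension |
| $Y,\ X_j$ | target, true report of station $j$ |
| $G,\ \rho_j^2$ | covariance of the errors $X_j-Y$, and its diagonal |
| $V(A)$ | posterior variance given the reports in $A$ |
| $K(t),\ T(k)$ | erasure cost, and its inverse |

## III. Problem Formulation

### A. Spatial Model

**Assumption 1.** The vectors $Y,X_1,\dots,X_N\in\mathbb R^d$ are centered and jointly Gaussian with precision matrix $Q\otimes I_d$. The matrix $Q$ is positive definite with nonpositive off-diagonal entries.

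Such a field is called *attractive*: given the other values, each value is Gaussian around a nonnegative combination of its neighbors. The personalization penalty $\frac{\beta_i}{2}\|\mathbf w_i-\sum_j\lambda_{ij}\mathbf w_j\|^2$ of [1] has the form of the corresponding negative log-density. Reports may be demands, embeddings or local models.

The class is closed under three operations:

- integrating out hidden vertices;
- attaching a noisy sensor to a vertex;
- conditioning on trusted values and recentering.

In particular, the target station may use its own data.

Stations disconnected from the target can be discarded. All others have positive regression coefficients on $Y$, and we rescale them so that

$$X_j=Y+Z_j,\qquad Y\sim\mathcal N(0,s^2I_d),\qquad Z\sim\mathcal N(0,G\otimes I_d),$$

with $Z$ independent of $Y$. Index the target by $0$. Put $L=G^{-1}$, $c_{ij}=-Q_{ij}\ge0$ for $i\ne j$, and $c=(c_{0j})_{j\in[N]}$. Then $L\mathbf 1=c$. Thus $L$ is the Laplacian of the network with conductances $c_{ij}$, grounded at $0$, and $\rho_j^2=G_{jj}$ is the effective resistance from $j$ to $0$.

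Given the reports in $A\subseteq[N]$, each coordinate of $Y$ has variance

$$V(A)=\frac1{s^{-2}+\mathcal C(A)},\qquad \mathcal C(A)=\mathbf 1^\top G_{AA}^{-1}\mathbf 1.$$

Here $\mathcal C(A)$ is the effective conductance from $0$ to $A$.

### B. Threat Model

The attacker sees $(Y,X)$ and replaces any $f$ or fewer reports, producing $\tilde X$. A possibly randomized rule, which knows $Q$ and $f$, outputs $\hat Y(\tilde X)$. Let $R(f)$ be the infimum of all $r$ for which some rule satisfies

$$\mathbb P(\|\hat Y-Y\|\le r)\ge0.8\quad\text{against every attacker.}$$

The level $0.8$ is the coverage target of [1].

A rule is *$\varepsilon$-private* if changing one report changes the probability of each output event by a factor of at most $e^\varepsilon$. Let $R(f,\varepsilon)$ be the same infimum over such rules.

### C. Erasure Cost

For $t>0$, define

$$K(t)=\min\Big\{\sum_{j\in S}\min\Big(1,\frac t{\rho_j}\Big):\ S\subseteq[N],\ \ d\,V([N]\setminus S)\ge t^2\Big\},$$

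with $\min\emptyset=\infty$. This is the price of the cheapest erasure that forces root mean squared error at least $t$. It is nondecreasing in $t$. Put

$$T(k)=\sup\{t:K(t)\le k\},\qquad \Lambda(f,\varepsilon)=\sup_{t>0}\ t\,e^{-\varepsilon(K(t)-f)_+/d}.$$

The value $T(0)=\sqrt{dV([N])}$ is the error without attacks.

## IV. Proposed Aggregation Method

### A. Credits From a Linear Program

For an accuracy $t$ and a budget $\kappa>0$, consider the constraints

$$\sum_j\pi_j=1,\qquad 0\le\pi_j\le\frac{\min(1,t/\rho_j)}{\kappa},\qquad G\pi\le\frac{2t^2}{d}\mathbf 1.\tag{1}$$

They ask for a unit current with low voltages, in which no station exceeds its capacity. Lemma 2 shows that (1) is feasible whenever $\kappa<K(t)$ and $ds^2\ge2t^2$. If $ds^2<2t^2$, the forecast $0$ already has error at most $4t$ with probability at least $7/8$.

Starting from $T(0)$, double $t$ until (1) is feasible or $ds^2<2t^2$. This search stops at some $t\le2T(\kappa)$, so $K$ never has to be computed.

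### B. Clipped Aggregation

Given a solution of (1) and a tolerance $r\ge t$, set

$$a_j=\max(\rho_j,r),\qquad \chi_j=\kappa\pi_ja_j/r.$$

By (1), each *credit* $\chi_j$ lies in $[0,1]$. Let $\psi$ be clipping to $[-1,1]$. For a unit vector $e$, define

$$F_e(z;x)=\sum_j\chi_j\,\psi\Big(\frac{\langle x_j,e\rangle-z}{a_j}\Big).\tag{2}$$

This score is continuous and nonincreasing in $z$. Replacing one report changes it by at most $2$.

Fix a $\frac12$-net $\mathcal E$ of the unit sphere with $|\mathcal E|\le5^d$. It satisfies $\|u\|\le2\max_{e\in\mathcal E}\langle u,e\rangle$ for all $u$.

**Algorithm 1.**

1. Solve (1) and compute the credits.
2. For each $e\in\mathcal E$, find a root $z_e$ of $F_e(\cdot\,;\tilde X)$.
3. Output a minimizer $y$ of $\max_{e\in\mathcal E}|\langle y,e\rangle-z_e|$.

For scalar forecasts this is a weighted Huber estimator.

### C. Robustness and Privacy Analysis

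All four theorems hold under Assumption 1 alone.

**Theorem 1 (erasure principle).** *For every $f\ge0$ and $\eta\in(0,1)$,*

$$\frac1{40}\,T(2f)\ \le\ R(f)\ \le\ C_\eta\,T\Big(\frac{2f}{1-\eta}\Big),\qquad C_\eta=\frac{32}{\eta}\Big(1+\sqrt{2\ln(2/\eta)}\Big).$$

Some slack in the budget is necessary. With $2f+1$ independent scalar reports of unit variance and large $s$, $T(2f)$ is bounded, while the optimal error has order $\sqrt{\log f}$; compare [20].

**Theorem 2 (the trilemma).** *For every $f\ge0$ and $\varepsilon>0$,*

$$\frac1{15}\,\Lambda(f,\varepsilon)\ \le\ R(f,\varepsilon)\ \le\ 720\,\Lambda(4f,\varepsilon/70).$$

Up to constants, accuracy $t$ is therefore attainable exactly when $K(u)\ge f+\frac d\varepsilon\ln\frac ut$ for all $u>t$.

**Theorem 3 (undetectable attack).** *If $K(t)\le f$, there is an attack under which $\tilde X$ has exactly the law of $X$ and every rule satisfies*

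$$\mathbb P(\|\hat Y-Y\|\le r)\le0.1+(10r/t)^d\qquad\text{for all }r>0.$$

*For $d=1$, every prediction interval with coverage $0.8$ against all attackers has mean length at least $T(f)/4$ on unattacked data.*

**Theorem 4 (efficient aggregation).** *For $f\ge1$, there is a rule whose error is*

$$O\big(\sqrt{\ln 2N}\big)\cdot T(400f)$$

*with probability at least $0.8$ against every attacker. The implied constant is universal. The rule uses the search in Section IV-A and at most $N+1$ top-eigenvector computations for $d\times d$ matrices.*

## V. Case Studies

In each example, $s$ and the extent of the network are large enough not to affect the rate. The symbol $\asymp$ hides universal constants.

### A. Independent Reports

Let $G=\sigma^2I$. If $t^2\ge4d\sigma^2/N$, an admissible erasure removes at least $3N/4$ stations, so $\frac34N\min(1,t/\sigma)\le K(t)\le N\min(1,t/\sigma)$. For $f\le N/8$, Theorem 1 recovers the classical rate

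$$R(f)\asymp\sigma\big(\sqrt{d/N}+f/N\big).$$

### B. A City Grid

Consider the free field on a square grid with unit conductances, with the target at the center. Erasing a box of radius $D$ costs at most $(2D+1)^2$ and leaves resistance of order $\log(D+2)$.

Conversely, $\rho_j^2=O(\log(D+2))$ within that box. For $t\ge1$, a budget $k$ therefore cannot erase every station within radius $C(k+2)$, for a large constant $C$. One surviving station gives $V=O(\log(k+2))$. Hence

$$R(f)\asymp\sqrt{d\log(f+2)}.$$

### C. A Junction of Highways

Let $b$ roads meet at the target. Along each road the field is a random walk with unit-variance steps. Each station observes it with noise variance $\sigma^2\ge1$, so $\rho^2=\sigma^2+i$ at depth $i$. Each road has conductance of order $1/\sigma$, so $T(0)^2\asymp d\sigma/b$.

Suppose $D=bt^2/d\ge18\sigma$. Erasing every road to depth $\lceil D\rceil$ is admissible. Conversely, put $D'=\lfloor D/9\rfloor$. The average of all reports to depth $D'$ has error variance at most $2D'/b$ per coordinate. If half of them survive, then, since $G\ge0$, their average has error variance at most $8D'/b<t^2/d$. So at least half must be erased, and

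$$K(t)\asymp bD\min\big(1,\ t/\sqrt{\sigma^2+D}\big).$$

Inverting this relation gives

$$R(f)\asymp\sqrt{\frac{d\sigma}b}+\frac{\sqrt{df}}b+\Big(\frac{d\sigma f}{b^2}\Big)^{1/3}+\frac{d^{1/4}\sqrt f}{b^{3/4}}.$$

If $f$ stations merely went silent, the same argument with unit prices would give the first two terms. The last two measure the extra harm of lying.

## VI. Discussion

Attractiveness cannot be weakened to positive correlation. Take $X_j=Y+jW$ plus tiny noise, where $W$ is independent of $Y$ and has huge variance. Every erasure is nearly free, yet fitting a line recovers $Y$ from $2f+2$ reports.

There are three further limitations.

- The lower bounds let the attacker choose the stations after seeing the field. The upper bounds also cover a set fixed in advance, but we do not prove that they are optimal there.
- Theorem 2 assumes a trusted server and protects one released forecast. Colluding recipients require composition.
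- We treat one aggregation with a known field model, rather than the training dynamics of a neural network.

## VII. Conclusions

For attractive Gaussian fields, the trade-off among spatial correlation, robustness and privacy is governed by the erasure cost $K$. Capacity-constrained electrical currents give the optimal credits. Cluster reflection shows that no other rule or anomaly detector improves on them by more than constant factors in the error and the budgets.

## Appendix A. Existence of Credits

We use three standard facts. In the last two, for which see [21], $\gamma$ is a standard Gaussian vector.

- **(F1)** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. In particular, $G\ge0$.
- **(F2)** If $\phi$ is $B$-Lipschitz, then $\mathbb P(\phi(\gamma)-\mathbb E\phi(\gamma)\ge u)\le e^{-u^2/(2B^2)}$.
- **(F3)** If $M\succeq0$, then $|\gamma^\top M\gamma-\operatorname{tr}M|\le2\|M\|_F\sqrt u+2\|M\|u$ with probability at least $1-2e^{-u}$.

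**Lemma 1.** *Partition $[N]$ into $S$ and $A$. Put $P=G_{SA}G_{AA}^{-1}$ and $h=\mathbf 1-P\mathbf 1$, with $h=\mathbf 1$ if $A$ is empty. Then:*

*(a) $P\ge0$, and $h=L_{SS}^{-1}c_S\in[0,1]^S$.*

*(b) $G_{AA}^{-1}\mathbf 1\ge0$.*

*(c) $(L_{SS}^{-1})_{jj}\ge h_j^2\rho_j^2$ for $j\in S$.*

*Proof.* Block inversion gives

$$P=-L_{SS}^{-1}L_{SA},\qquad G_{AA}^{-1}=L_{AA}+L_{AS}P,\qquad L_{SS}^{-1}=G_{SS}-PG_{AS}.$$

The first identity, (F1) and $L\mathbf 1=c\ge0$ give (a). The second gives $G_{AA}^{-1}\mathbf 1=c_A-L_{AS}h\ge0$, which is (b).

Applying (a) with the singleton $\{j\}$ in place of $A$ shows that $G_{ij}\le G_{jj}$ for all $i$. The third identity then gives

$$(L_{SS}^{-1})_{jj}\ge G_{jj}\Big(1-\sum_{i\in A}P_{ji}\Big)=h_j\rho_j^2\ge h_j^2\rho_j^2.\qquad\blacksquare$$

**Lemma 2.** *If $0<\kappa<K(t)$ and $ds^2\ge2t^2$, then (1) is feasible.*

*Proof.* Write $p_j=\min(1,t/\rho_j)$. Erasing all stations is admissible, so $\sum_jp_j>\kappa$. Hence there are probability vectors with $\pi_j\le p_j/\kappa$. Choose one that minimizes $\pi^\top G\pi$. The optimality conditions provide $\lambda>0$ such that

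$$(G\pi)_j\le\lambda\ \text{ if }\pi_j>0,\qquad (G\pi)_j\ge\lambda\ \text{ if }\pi_j<p_j/\kappa.$$

Lemma 1(a), applied with the support of $\pi$ as $A$, extends the first inequality to all $j$.

Now let $S=\{j:\pi_j=p_j/\kappa\}$, and let $A$ be its complement. The price of $S$ is at most $\kappa<K(t)$, so $dV(A)<t^2$. Therefore

$$\mathcal C(A)>d/t^2-s^{-2}\ge d/(2t^2).$$

Let $\nu=G_{AA}^{-1}\mathbf 1$, extended by zero. By Lemma 1, $\nu\ge0$ and $G\nu\le\mathbf 1$. Hence $\lambda\,\mathcal C(A)\le\nu^\top G\pi\le1$, which gives $\lambda\le2t^2/d$. $\blacksquare$

## Appendix B. Upper Bounds

**Lemma 3.** *Let $\pi$ satisfy (1). Let $r\ge t$, $\eta\in(0,1)$ and $\Delta\ge(1+\sqrt{2\ln(2/\eta)})\,r$. For each unit vector $e$, with probability at least $1-2\exp(-\eta^2r^2d/(16t^2))$,*

$$F_e(\langle Y,e\rangle-\Delta;X)>(1-\eta)\kappa,\qquad F_e(\langle Y,e\rangle+\Delta;X)<-(1-\eta)\kappa.\tag{3}$$

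*Proof.* By symmetry it suffices to treat the first inequality. Put $\zeta_j=\langle Z_j,e\rangle$, so that $\zeta\sim\mathcal N(0,G)$. Let $m_j(u)=\mathbb E\psi(\zeta_j/a_j+u)$.

We have $m_j(0)=0$. The derivative $m_j'(u)=\mathbb P(|\zeta_j/a_j+u|\le1)$ decreases on $[0,\infty)$, so $m_j$ is concave there. Since $r\le a_j$ and $\rho_j\le a_j$, concavity and the Gaussian tail bound give

$$m_j(\Delta/a_j)\ge\frac r{a_j}\,m_j(\Delta/r)\ge\frac r{a_j}\Big(1-e^{-(\Delta/r-1)^2/2}\Big)\ge\frac r{a_j}\Big(1-\frac\eta2\Big).$$

Because $\sum_j\chi_jr/a_j=\kappa$, the score has mean at least $(1-\eta/2)\kappa$.

Its gradient $g$ with respect to $\zeta$ satisfies $0\le g\le\kappa\pi/r$ almost everywhere. As $G$ is entrywise nonnegative,

$$g^\top Gg\le\frac{\kappa^2}{r^2}\,\pi^\top G\pi\le\frac{2\kappa^2t^2}{dr^2}.$$

Write $\zeta=G^{1/2}\gamma$ and apply (F2) with $u=\eta\kappa/2$. $\blacksquare$

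### Upper bound in Theorem 1

Take $t>T(2f/(1-\eta))$, and choose $\kappa>0$ with $2f/(1-\eta)\le\kappa<K(t)$. If $ds^2<2t^2$, output $0$. Otherwise run Algorithm 1 with $r=8t/\eta$, and take the smallest $\Delta$ allowed in Lemma 3.

Then (3) holds for all $e\in\mathcal E$, except with probability $2(5e^{-4})^d<0.2$. An attack changes each score by at most $2f\le(1-\eta)\kappa$, so both signs in (3) are preserved. Thus $|z_e-\langle Y,e\rangle|\le\Delta$ for all $e\in\mathcal E$.

It follows that $|\langle\hat Y-Y,e\rangle|\le2\Delta$ on the net, and so $\|\hat Y-Y\|\le4\Delta=C_\eta t$. Let $t$ decrease to $T(2f/(1-\eta))$. $\blacksquare$

### Upper bound in Theorem 2

*Scales.* Put $t_0=2\Lambda(4f,\varepsilon/70)$ and $t_m=2^mt_0$. Since $70\ln2>48$, the definition of $\Lambda$ gives

$$K(t_m)>\kappa_m:=4f+48(m+1)d/\varepsilon.$$

Let $m_*$ be the first $m\ge0$ with $ds^2<2t_m^2$. Put $r_m=20\cdot2^mt_m$ and $\Delta_m=3r_m=60\cdot4^mt_0$. For $m<m_*$, use Lemma 2 to build scores $F_{m,e}$ with parameters $(t_m,\kappa_m,r_m)$.

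*The rule.* Define

$$U(y;x)=\max\Big(0,\ \max_{m<m_*,\ e\in\mathcal E}F_{m,e}(\langle y,e\rangle+2\Delta_m;x)\Big).$$

Draw $\hat Y$ from the ball $\Omega=\{\|y\|\le2\Delta_{m_*}\}$, with density proportional to $\exp(-\varepsilon U(y;\tilde X)/4)$. One report changes $U$ by at most $2$, so this rule is $\varepsilon$-private.

*Accuracy.* With $\eta=1/2$, (3) holds for all $m<m_*$ and $e\in\mathcal E$, except with probability

$$\sum_{m\ge0}2\cdot5^d\,e^{-6.25\cdot4^md}<0.03.$$

Also, $\|Y\|\le\Delta_{m_*}$ except with probability $2/3600$. Assume both events.

If $\|y-Y\|\le\Delta_0$, then $y\in\Omega$. Every score in $U(y;\tilde X)$ is at most $2f-\kappa_m/2\le0$, so $U(y;\tilde X)=0$.

If $\|y-Y\|\ge6\Delta_m$ with $m<m_*$, some $e\in\mathcal E$ has $\langle y,e\rangle+2\Delta_m\le\langle Y,e\rangle-\Delta_m$. Hence

$$U(y;\tilde X)\ge\kappa_m/2-2f=24(m+1)d/\varepsilon.$$

All of $\Omega$ lies within distance $3\Delta_{m_*}$ of $Y$. Compare the shells $6\Delta_m\le\|y-Y\|<6\Delta_{m+1}$ with the ball of radius $\Delta_0$ around $Y$. The conditional probability that $\|\hat Y-Y\|\ge6\Delta_0$ is at most

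$$\sum_{m\ge0}\big(24\cdot4^m\,e^{-6(m+1)}\big)^d<0.07.$$

The total failure probability is below $0.2$, and $6\Delta_0=720\,\Lambda(4f,\varepsilon/70)$. $\blacksquare$

## Appendix C. Lower Bounds

**Lemma 4.** *Suppose $K(t)<\infty$, and put $v=t^2/(36d)$. There is a pair $(Y',X')$, exchangeable with $(Y,X)$, such that:*

*(a) The number $H=|\{j:X_j\ne X_j'\}|$ satisfies $\mathbb P(H\le K(t))\ge0.9$.*

*(b) Given $(Y',X')$, the vector $Y$ has a density bounded by $(2\pi v)^{-d/2}$. In particular, it lies in any given ball of radius $r$ with probability at most $(10r/t)^d$.*

*Proof.* Let $S$ attain $K(t)$, and let $A$ be its complement. Take $P$ and $h$ from Lemma 1.

*Step 1: resample the target.* We have $V(A)>v$. So we can choose an observation $W$, equal to $Y$ plus independent Gaussian noise, such that $Y$ has covariance $vI_d$ given $(X_A,W)$. Let $Y'$ be a conditionally independent draw from this posterior. Then

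$$\mathbb E\|Y-Y'\|\le\sqrt{2dv}=\sqrt2\,t/6.$$

Condition on $(X_A,W,Y,Y')$. For $j\in S$, put

$$\alpha=\tfrac12\|Y-Y'\|,\qquad e=\frac{Y-Y'}{2\alpha},\qquad x_j=\Big\langle X_j-(PX_A)_j-h_j\frac{Y+Y'}2,\ e\Big\rangle.$$

Then $x\sim\mathcal N(\alpha h,L_{SS}^{-1})$. Replacing the target value $Y$ by $Y'$ changes this mean to $-\alpha h$. The components of $X_S$ orthogonal to $e$ are independent of $x$, and have the same law under both target values.

*Step 2: reflect a cluster.* Set $x_0=\alpha$. Since $L_{SS}h=c_S$, the density of $x$ is proportional to

$$\prod_{j\in S}e^{-L_{jj}x_j^2/2}\prod_{\{i,j\}\subseteq S\cup\{0\}}e^{c_{ij}x_ix_j}.$$

Given $x$, declare each edge $\{i,j\}$ open independently with probability $1-e^{-2c_{ij}(x_ix_j)_+}$. The joint density of the field and the edges is proportional to

$$\prod_{j\in S}e^{-L_{jj}x_j^2/2}\prod_{\text{closed}}e^{-c_{ij}|x_ix_j|}\prod_{\text{open}}2\sinh\big(c_{ij}(x_ix_j)_+\big).\tag{4}$$

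This expression is unchanged when all signs in one open cluster are reversed.

Let $\mathcal O$ be the open cluster of $0$. Reversing its signs is an involution that carries the law with $x_0=\alpha$ to the law with $x_0=-\alpha$. Define $X'$ by this reversal, keeping $X_A$ and all components orthogonal to $e$.

Then $X_S'$ has the conditional law of the reports given $X_A$ and the target value $Y'$. Because the reversal is an involution and $(Y,Y')$ is exchangeable, the two pairs are exchangeable.

The conditional law of $X'$ does not depend on $Y$. So, given $(X_A,W,Y',X')$, the vector $Y$ is still Gaussian with covariance $vI_d$. This proves the density bound. The ball bound follows because the unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$ and $6\sqrt{\mathrm e}<10$.

*Step 3: bound the cluster size.* If $j\in\mathcal O$, then $x_j>0$. If $j\notin\mathcal O$, reversing the cluster of $j$ preserves (4) and fixes $x_0$, so the sign of $x_j$ is symmetric. Under our conditioning, therefore,

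$$\mathbb P(j\in\mathcal O)=\mathbb E\operatorname{sign}(x_j)\le\sqrt{\frac2\pi}\,\frac{\alpha h_j}{\sqrt{(L_{SS}^{-1})_{jj}}}\le\sqrt{\frac2\pi}\,\frac{\alpha}{\rho_j}.$$

The last step is Lemma 1(c). Removing the conditioning gives

$$\mathbb P(X_j\ne X_j')\le\frac{t}{6\sqrt\pi\,\rho_j}\le\frac t{10\rho_j}.$$

Stations in $S$ with $\rho_j\le t$ have price $1$, so they contribute at most their total price to $H$. By Markov's inequality, the other stations in $S$ contribute more than their total price with probability at most $0.1$. This proves (a). $\blacksquare$

An attacker who sees either pair can sample the other from its conditional law.

### Lower bound in Theorem 1

Suppose $K(t)\le2f$ and a rule achieves radius $r$. When $H\le2f$, form $\tilde X$ from $X$ by replacing the first $\min(f,H)$ differing reports by their values in $X'$. This vector is a legal attack on both $X$ and $X'$. When $H>2f$, neither attacker acts.

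Run the rule with the same random bits in both scenarios. With probability at least $0.9-0.2-0.2$, its common output is within $r$ of both $Y$ and $Y'$. By Lemma 4(b), $1/2\le(20r/t)^d$. Hence $r\ge t/40$. $\blacksquare$

### Lower bound in Theorem 2

Fix $t$ with $K(t)<\infty$. The attacker replaces $\min(f,H)$ differing reports by their values in $X'$. When $H\le K(t)$, the result differs from $X'$ in at most $(K(t)-f)_+$ reports. Apply the privacy inequality once for each of them, and then use Lemma 4(b). Any private rule achieving radius $r$ satisfies

$$0.8\le0.1+e^{\varepsilon(K(t)-f)_+}(10r/t)^d.$$

Thus $r\ge0.07\,t\,e^{-\varepsilon(K(t)-f)_+/d}$. Take the supremum over $t$. $\blacksquare$

### Proof of Theorem 3

Send $X'$ if $H\le f$, and send $X$ otherwise. By exchangeability, the result has the law of $X$. It equals $X'$ with probability at least $0.9$, so Lemma 4(b) gives the error bound.

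If an interval $I$ has coverage $0.8$ under this attack, then

$$0.7\le\mathbb P(Y\in I(X'))\le\frac{\mathbb E|I(X)|}{\sqrt{2\pi}\,t/6}.$$

Hence $\mathbb E|I(X)|\ge t/4$. Take the supremum over $t$ with $K(t)\le f$. $\blacksquare$

## Appendix D. Proof of Theorem 4

Put $\kappa=400f$ and $\ell=\ln2N$. Find $t\le2T(\kappa)$ as in Section IV-A. If $ds^2<2t^2$, output $0$. Otherwise take the credits with $r=t$, and write

$$p_j=\frac t{a_j},\qquad \xi_j=\frac{Z_j}{a_j},\qquad \Gamma_{ij}=\frac{G_{ij}}{a_ia_j}\in[0,1],\qquad \tau=\sum_j\chi_j\Gamma_{jj}.$$

Then $p_j\le1$ and $\sum_j\chi_jp_j=\kappa$.

### Regularity of the true reports

By (1), $\sum_j\Gamma_{ij}\chi_j\le2\kappa p_i/d$. Hence the matrix $M=(\sqrt{\chi_i\chi_j}\,\Gamma_{ij})$ satisfies

$$\|M\|\le2\kappa/d,\qquad \|M\|_F^2\le\chi^\top\Gamma\chi\le2\kappa^2/d.$$

With probability at least $0.8$, the following hold with universal constants:

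$$\Big\|\sum_j\chi_j\xi_j\Big\|+\Big\|\sum_j\chi_jp_j\xi_j\Big\|=O(\kappa),\tag{5}$$

$$\Big\|\sum_j\chi_j\xi_j\xi_j^\top-\tau I\Big\|=O(\kappa),\tag{6}$$

$$\Big\|\sum_jq_j\xi_j\xi_j^\top\Big\|=O(\kappa\ell)\quad\text{whenever }0\le q\le\chi\text{ and }\sum_jq_j\le\kappa.\tag{7}$$

For (5), both vectors have second moment at most $d\,\chi^\top\Gamma\chi\le2\kappa^2$, because $\Gamma\ge0$. For (6), apply (F3) with $u=8d$ on a $\frac14$-net of size at most $9^d$.

For (7), consider the seminorm $e\mapsto\sup_q(\sum_jq_j\langle\xi_j,e\rangle^2)^{1/2}$. At a fixed unit vector $e$, its mean is at most

$$\sqrt\kappa\ \mathbb E\max_j|\langle\xi_j,e\rangle|\le\sqrt{2\kappa\ell}.$$

It is $\|M\|^{1/2}$-Lipschitz in the underlying standard Gaussian vector. By (F2), it exceeds its mean by $6\sqrt\kappa$ with probability at most $e^{-9d}$. A union bound over $\mathcal E$ proves (7), since a seminorm on the sphere is at most twice its maximum on $\mathcal E$.

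### The filter

**Algorithm 2.** Start with $q=\chi$ and repeat the following steps. The universal constant $C_0$ is fixed below.

1. Choose $y$ so that $\sum_jq_jz_j=0$, where $z_j=(\tilde X_j-y)/a_j$.
2. Compute a top eigenpair $(\mu,e)$ of $\sum_jq_jz_jz_j^\top$. If $\mu\le\tau+30C_0\kappa\ell$, output $y$.
3. Sort the stations of positive weight by decreasing $u_j=\langle z_j,e\rangle^2$. Let $J$ be the shortest initial segment of weight at least $f$.
4. For $j\in J$, multiply $q_j$ by $1-u_j/\max_{i\in J}u_i$.

### Analysis

Assume (5)–(7), and let $\mathcal B$ be the corrupted set. We maintain the invariant that honest stations have lost no more weight than corrupted ones.

Let $g$ equal $q$ outside $\mathcal B$ and zero on $\mathcal B$. By the invariant, $\chi-g$ has total weight at most $2f$. Hence $\sum_jg_jp_j\ge\kappa/2$, so Steps 1 and 3 are well defined. Apply (7) and Cauchy–Schwarz to $\chi-g$, and combine with (5) and (6). This gives

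$$\Big\|\sum_jg_j\xi_j\Big\|+\Big\|\sum_jg_jp_j\xi_j\Big\|=O(\kappa\sqrt\ell),\qquad\Big\|\sum_jg_j\xi_j\xi_j^\top-\tau I\Big\|=O(\kappa\ell).$$

Put $\delta=(Y-y)/t$ and $\beta=\|\sum_{j\in\mathcal B}q_jz_jz_j^\top\|$. Honest stations have $z_j=\xi_j+p_j\delta$. Step 1 therefore gives $\frac\kappa2\|\delta\|\le O(\kappa\sqrt\ell)+\sqrt{f\beta}$, and so

$$\kappa\|\delta\|^2\le O(\kappa\ell)+\beta/50.\tag{8}$$

The set $J$ has weight at most $f+1\le\kappa$, and $\sum_jg_jp_j^2\le\kappa$. Expanding $z_j=\xi_j+p_j\delta$ shows that both

$$\Big\|\sum_jg_jz_jz_j^\top-\tau I\Big\|\qquad\text{and}\qquad\sum_{j\in J}g_ju_j$$

are at most $O(\kappa\ell)+2\kappa\|\delta\|^2$. By (8), we can fix $C_0$, independently of the stopping threshold, so that both are at most

$$E:=C_0\kappa\ell+\beta/25.$$

In particular, $|\mu-\tau-\beta|\le E$.

*If the algorithm stops,* then $\beta=O(\kappa\ell)$. By (8), $\|y-Y\|=O(t\sqrt\ell)$.

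*If it continues,* then $26\beta/25>29C_0\kappa\ell$, so $E<2\beta/25$. The set $J$ contains the largest scores and has at least the weight of $\mathcal B$. Therefore

$$\sum_{j\in J}q_ju_j\ge\sum_{j\in\mathcal B}q_ju_j\ge\mu-\tau-E\ge\beta-2E>2E.$$

Honest stations contribute at most $E$ to the left side. Step 4 removes weight in proportion to $q_ju_j$, so it preserves the invariant.

Each iteration sets at least one positive weight to zero. The algorithm thus stops after at most $N$ updates, with error $O(\sqrt{\ln2N})\cdot T(400f)$. $\blacksquare$
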